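\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bd}{\operatorname{bd}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{A Nearly Optimal Method for Computing the Eigenvalues of a Multidual Quaternion Hermitian Matrix in Exact Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the cost of the $n$-by-$n$ Hermitian eigenvalue problem over $\F[\eps]/(\eps^k)$, where $\F$ is the reals, the complex numbers or the quaternions. The case $k=2$ covers dual quaternion matrices, and a general $k$ covers degenerate perturbation theory of any order. We count exact real operations, including sign tests and the extraction of real polynomial roots. We first give a deterministic method that finds all eigenpairs, with arbitrary multiplicities, in $O(n^{\omega+\eta}k\log^3(2k))$ operations. Here $\omega$ is the exponent of matrix multiplication and $\eta>0$ is fixed. We show that the eigenvalues alone require $\Omega(n^\omega k)$ operations, even with randomization. Then we consider the largest eigenvalue when its standard part has multiplicity at most $l=n^a$. Let $\omega(a)$ be the exponent of multiplying an $n$-by-$n$ matrix by an $n$-by-$l$ matrix. We compute this eigenvalue in $O(n^{\omega+\eta}+n^{\omega(a)+\eta}k\log^3(2k))$ operations, and we prove that every deterministic algorithm needs $\Omega(n^{\omega(a)}k)$ operations.
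\end{abstract}

\section{Introduction}\label{sec:intro}

Eigenvalues of dual quaternion Hermitian matrices are used in formation control \cite{QWL23} and in the estimation of rigid body poses \cite{CQ24,ZZS26}. Qi and Luo \cite{QL23} proved that such a matrix has a unitary eigendecomposition. In \cite{CQ24}, Cui and Qi showed that the power method finds a strict dominant eigenvalue. They asked how to proceed when several dominant eigenvalues have the same standard part and different dual parts. Methods for this case have since been given \cite{CZ24,DLW24}. In this paper, we ask how much such multiplicities must cost.

The natural setting for this question replaces the rule $\eps^2=0$ by $\eps^k=0$. The resulting multidual numbers carry the velocities, accelerations and higher derivatives of a motion \cite{Co20}. Moreover, by Rellich's theorem \cite{Re69}, an analytic family of complex Hermitian matrices has analytic eigenvalues and eigenvectors. The Taylor polynomials of these eigenvalues are the eigenvalues of a multidual Hermitian matrix. Thus the difficulty met in \cite{CQ24} is the first case of degenerate perturbation theory, in which eigenvalues may agree to any order before they separate.

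The classical solution is the reduction process \cite[Chapter II]{Ka76}; see \cite{AT98,WLL10} for algorithms that differentiate repeated eigenvalues. One diagonalizes the standard part, lifts its eigenspaces to invariant subspaces, divides each shifted block by $\eps$, and repeats. A round may split off only one eigenvalue. So there may be about $\min(n,k)$ rounds, and fast lifting leads to an estimate of order $n^\omega k\min(n,k)$. The characteristic polynomial offers no direct shortcut. For a real symmetric $B$ and $2\le k\le n$, the polynomial $\det(zI-\eps B)$ retains only $k-1$ symmetric functions of the $n$ eigenvalues.

We work in exact real arithmetic with sign tests and real root extraction. Fix $\eta>0$. Let $\mu(n,l)=n^{\omega(\log_n l)}$ be the asymptotic cost of multiplying an $n$-by-$n$ matrix by an $n$-by-$l$ matrix, so that $\mu(n,1)=n^2$ and $\mu(n,n)=n^\omega$. Our results are the following.
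\begin{itemize}
\item[(i)] All eigenpairs can be computed deterministically in $O(n^{\omega+\eta}k\log^3(2k))$ operations, for every pattern of multiplicities. Computing all eigenvalues requires $\Omega(n^\omega k)$ operations, also for randomized algorithms.
\item[(ii)] If the largest eigenvalue of the standard part has multiplicity at most $l$, then the largest eigenvalue can be computed in $O(n^{\omega+\eta}+n^\eta\mu(n,l)k\log^3(2k))$ operations. Every deterministic algorithm for it requires $\Omega(\mu(n,l)k)$ operations.
\end{itemize}
By (i), the whole of degenerate perturbation theory up to a given order costs essentially one multidual matrix product. The bounds in (ii) match up to the factor $n^\eta\log^3(2k)$ when $k\ge n^{\omega-2}$ or when $l$ is proportional to $n$. In particular, without a promise on the multiplicity, the largest eigenvalue is deterministically about as hard as the full decomposition. Under the strict dominance assumption of \cite{CQ24}, it costs only $O(n^{\omega+\eta}+n^2k\log^2(2k))$ operations. For a fixed $k$, the upper bound in (i) already follows from the reduction process and fast linear algebra. To our knowledge, the nearly linear dependence on $k$ for arbitrary multiplicities, and the lower bound in (ii), are new.

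Our method halves the order of the problem. This idea was used for roots of polynomials over power series by Alekhnovich \cite{Al05} and by Neiger, Rosenkilde and Schost \cite{NRS17}. We apply it to the matrix itself. The key point is that a single equation of Bloch's type \cite{Bl58} separates all clusters visible in the first half of the coefficients, even if they separate at different orders. That equation can be solved by relaxed multiplication \cite{vdH02}.

Our lower bounds belong to the line of work of Baur and Strassen \cite{BS83}, B\"urgisser, Karpinski and Lickteig \cite{BKL91}, and Lickteig \cite{Li90}, who related computation and decision problems of linear algebra to matrix multiplication. Two further difficulties arise here. The algorithm may extract roots, and the cone of positive semidefinite multidual matrices is not closed. We treat the second one by a penalty function with rapidly decreasing weights. The same weights then separate the coefficients into $\lceil k/3\rceil$ independent matrix products.

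The paper is arranged as follows. Section \ref{sec:prelim} describes multidual matrices, the model of computation and three basic procedures. In Section \ref{sec:all}, we compute all eigenpairs and the singular value decomposition. The largest eigenvalue is treated in Section \ref{sec:largest}. We prove the lower bounds in Section \ref{sec:lower}, and list some open questions in Section \ref{sec:final}.

\section{Multidual Matrices and the Model of Computation}\label{sec:prelim}

\subsection{Multidual Hermitian matrices}

Let $\F$ be $\R$, $\mathbb C$ or the quaternions $\mathbb H$. For $k\ge1$, denote $\F_k=\F[\eps]/(\eps^k)$ and $\D_k=\R[\eps]/(\eps^k)$. The symbol $\eps$ commutes with everything and is fixed by conjugation. A {\bf multidual matrix} is written as
$$A=A_0+A_1\eps+\dots+A_{k-1}\eps^{k-1},$$
and $A_0$ is its {\bf standard part}. When we pass to a higher order, or to the formal series $\F[[\eps]]$, we use this polynomial as the representative of $A$. A nonzero element of $\D_k$ is positive if its first nonzero coefficient is positive. This defines a total order in which squares, and sums and products of nonnegative elements, are nonnegative.

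An {\bf eigendecomposition} of a Hermitian matrix $A=A^*\in\F_k^{n\times n}$ consists of $U\in\F_k^{n\times n}$ and {\bf eigenvalues} $\lambda_1\ge\dots\ge\lambda_n$ in $\D_k$ with
$$U^*U=I,\qquad U^*AU=\Lambda=\diag(\lambda_1,\dots,\lambda_n).$$
Its existence also follows from Theorem \ref{thm:all} below. The eigenvalues are unique. Indeed, if $\Lambda V=V\Lambda'$ with $V$ unitary, then $(\lambda_i-\lambda_j')v_{ij}=0$. The squared moduli of the entries of $V_0$ form a doubly stochastic matrix. Hence all $v_{i,\pi(i)}$ are invertible for some permutation $\pi$, and $\lambda_i=\lambda'_{\pi(i)}$.

We call $A$ {\bf positive semidefinite} if $\lambda_n\ge0$, or equivalently if $x^*Ax\ge0$ for all $x\in\F_k^n$. If $\F=\R$ and $A$ is positive semidefinite, then $\tr A=\sum_i\lambda_i\ge0$, with equality only for $A=0$.

\subsection{The model of computation}

For given $n$ and $k$, a {\bf deterministic algorithm} is a finite computation tree acting on the real coordinates of the input. It may use real constants. Each operation $+,-,\times,\div$ and each test of the sign $(<,=,>)$ of a value costs one. A {\bf root step} takes a monic real polynomial of degree $m$ with $m$ distinct real roots, returns these roots in increasing order, and costs $m$. Square roots of positive numbers are a special case. Our upper bounds remain true if a root step costs $m^2$. The cost of an algorithm is the largest cost of a path. A randomized algorithm may also toss coins.

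Root steps are already needed for $k=1$. Exact tests are needed because the eigenvalues are discontinuous: over $\D_2$, the matrix $\left[\begin{smallmatrix}t&\eps\\ \eps&-t\end{smallmatrix}\right]$ has eigenvalues $\pm t$ for real $t\ne0$, and $\pm\eps$ for $t=0$.

For $0\le a\le1$, let $\omega(a)$ be the infimum of all $\tau$ such that an $n$-by-$n$ matrix can be multiplied by an $n$-by-$\lceil n^a\rceil$ matrix in $O(n^\tau)$ arithmetic operations, and let $\omega=\omega(1)$. These exponents are the same over $\R$ and $\mathbb C$. It is known that $\omega<2.372$ and that $\omega(a)=2$ for $a\le0.32$ \cite{VXXZ24}, and a recent preprint gives $\omega\le9/4$ \cite{OA26}. Our proofs do not depend on these values. For $1\le l\le n$, denote
$$\mu(n,l)=n^{\omega(\log_n l)},\qquad \mu(1,1)=1.$$
Then $\mu(n,l)\ge\max(n^2,l^\omega)$. Throughout, $\eta>0$ is fixed, $\theta=\omega+\eta$, and the constants in $O(\cdot)$ depend only on $\eta$. Since $\omega(a)$ is continuous, finitely many values of $a$ suffice to multiply an $n$-by-$n$ matrix by an $n$-by-$l$ matrix over $\F$ in $O(n^\eta\mu(n,l))$ operations, uniformly in $l$.

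\subsection{Three basic procedures}

\begin{Lem}\label{lem:online}
Suppose that a bounded number of unknown matrix series are expressed in terms of each other and of known series by a bounded number of sums, multiplications by $\eps$, and real linear or bilinear maps. Suppose that every circular dependence passes through a multiplication by $\eps$. If all matrices have $O(\beta)$ entries and each map costs $O(\beta)$ on constant matrices, then the solution is unique, and it can be computed modulo $\eps^k$ in $O(\beta k\log^2(2k))$ operations.
\end{Lem}
\begin{proof}
The equations determine the coefficients one order at a time. Relaxed multiplication \cite{vdH02} returns the coefficient of $\eps^j$ in a bilinear product as soon as the factors are known up to $\eps^j$. For each power of two $m\le k$, it uses $O(k/m)$ ordinary products of polynomials of length $m$. Each of these costs $O(\beta m\log(2m))$ by the fast Fourier transform. Summing over $m$ gives the bound.
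\end{proof}

Let $T\in\F_k^{n\times l}$ satisfy $\Gamma:=T^*T\equiv I \pmod{\eps}$. Define $\Gamma^{\pm1/2}$ by the binomial series, and denote
$$\N(T)=T\,\Gamma^{-1/2}.$$
This is a matrix version of the normalization in \cite[Section 3]{CQ24}.

\begin{Lem}\label{lem:normal}
The matrix $\N(T)$ has orthonormal columns. If $\Gamma\equiv I\pmod{\eps^h}$, then $\N(T)\equiv T\pmod{\eps^h}$. It can be computed in $O(n^\eta\mu(n,l)k\log^2(2k))$ operations.
\end{Lem}
\begin{proof}
The matrix $\Gamma^{-1/2}$ is a real power series in $\Gamma-I$ with constant term $I$, which gives the first two claims. Write $\Gamma=I+\eps C$, $\Gamma^{1/2}=I+\eps Y$ and $J=\Gamma^{-1/2}$. We may compute $Y$ and $J$ from $Y=(C-\eps Y^2)/2$ and $J=I-\eps YJ$ by Lemma \ref{lem:online}.
\end{proof}

\begin{Lem}\label{lem:const}
An eigendecomposition of a Hermitian matrix $A\in\F^{n\times n}$ can be computed deterministically in $O(n^\theta)$ operations.
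\end{Lem}
\begin{proof}
Regard $x\mapsto Ax$ as a symmetric operator on a real space of dimension at most $4n$. Storjohann's deterministic algorithm \cite{St01} gives its Frobenius form and a similarity transformation in matrix multiplication time up to logarithmic factors, hence in $O(n^\theta)$ operations. The minimal polynomial has distinct real roots, and one root step finds them. Each companion block represents multiplication by $z$ on some $\R[z]/(f)$. Its eigenvectors are the polynomials $f(z)/(z-\xi)$ with $f(\xi)=0$. Thus $O(n^2)$ operations and one matrix product give at most $4n$ eigenvectors that span $\F^n$.

Apply the Gram--Schmidt process over $\F$ to these vectors, discarding zero vectors. The eigenspaces are mutually orthogonal right subspaces, so the result is an orthonormal basis of eigenvectors. To process $c$ vectors, we process the first half recursively, project the second half onto the orthogonal complement of the result, and process it recursively. The projection costs $O(nc^{\theta-1})$. Since $\theta>2$, the total is $O(n^\theta)$.
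\end{proof}

A matrix $Q\in\F_k^{n\times l}$ with orthonormal columns can be completed to a unitary matrix. Choose a constant matrix $C$ such that $[Q_0,C]$ is unitary, by the Gram--Schmidt process above, and append $\N(C-QQ^*C)$. This costs $O(n^\theta k\log^2(2k))$ operations.

\section{Computing All Eigenpairs}\label{sec:all}

\subsection{Separating all clusters in one step}

Suppose that a matrix has been diagonalized modulo $\eps^h$. Its diagonal entries may first differ at any of the orders $0,\dots,h-1$. The remaining perturbation is of higher order than each of these differences. We show that this is enough to remove all couplings between different clusters at once.

\begin{Lem}\label{lem:split}
Let $1\le h<k$ and let $B=D+\eps^hE\in\F_k^{n\times n}$ be Hermitian, where $D=\diag(d_1,\dots,d_n)$ and the $d_i$ are real polynomials of degree less than $h$. Put $i$ and $j$ in the same block when $d_i=d_j$. In $O(n^\theta k\log^2(2k))$ operations, we can compute a unitary $Q\in\F_k^{n\times n}$ and a block diagonal Hermitian $K$ such that
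$$Q^*BQ=D+\eps^hK.$$
\end{Lem}
\begin{proof}
We regard $D$ and $E$ as Hermitian polynomial matrices and argue in $\F[[\eps]]$. If $d_i\neq d_j$, then $d_i-d_j$ vanishes to order at most $h-1$. Hence
$$\kappa_{ij}=\frac{\eps^{h-1}}{d_i-d_j}\in\R[[\eps]].$$
Let $\kappa_{ij}=0$ if $d_i=d_j$. Denote the block diagonal part of a matrix by $\bd(\cdot)$ and the entrywise product by $\circ$. By Lemma \ref{lem:online}, the system
\begin{equation}\label{equ:bloch}
X=\eps\,\kappa\circ(XH-E-EX),\qquad H=\bd(E+EX)
\end{equation}
has a unique solution. Since $\bd(X)=0$ and $H$ is block diagonal, we have $\bd(XH)=0$. Therefore
$$DX-XD=\eps^h(XH+H-E-EX).$$
With $T=I+X$ and $L=D+\eps^hH$, this equation says that $BT=TL$.

We claim that $\Gamma=T^*T$ is block diagonal. The matrix $\Gamma L=T^*BT$ is Hermitian, so $\Gamma L=L^*\Gamma$. Take two different blocks, with diagonal values $d\ne d'$ and with diagonal blocks $H^{(1)}$ and $H^{(2)}$ of $H$. The corresponding off-diagonal block $C$ of $\Gamma$ satisfies
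$$(d'-d)\,C=\eps^h\big((H^{(1)})^*C-CH^{(2)}\big).$$
If $C\neq0$ vanishes to order $v$, then the left side vanishes to order less than $v+h$, and the right side to order at least $v+h$. Hence $C=0$.

Since $T\equiv I\pmod\eps$, the matrix $Q=T\Gamma^{-1/2}$ is defined and unitary. The block diagonal matrix $\Gamma^{1/2}$ commutes with $D$, because $D$ is a real scalar on each block. Consequently,
$$Q^*BQ=\Gamma^{1/2}L\Gamma^{-1/2}=D+\eps^hK,\qquad K=\Gamma^{1/2}H\Gamma^{-1/2}.$$
The matrix $K$ is block diagonal, and it is Hermitian because $Q^*BQ$ is.

Finally, we compute everything modulo $\eps^k$. Finding the blocks takes $O(n^2k)$ operations, and $\kappa$ requires at most $n^2$ inversions of scalar series. Lemmas \ref{lem:online} and \ref{lem:normal} bound the cost of these inversions, of \eqref{equ:bloch}, and of $Q$ and $K$.
\end{proof}

\subsection{The order-halving method}

After Lemma \ref{lem:split}, each block is a scalar matrix plus $\eps^h$ times a Hermitian matrix. The latter matters only modulo $\eps^{k-h}$. This leads to Algorithm \ref{alg:all}.

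\begin{algorithm}[ht]
\caption{$\mathrm{Eig}(A,k)$: the eigendecomposition of a multidual Hermitian matrix}\label{alg:all}
\begin{algorithmic}
\Require A Hermitian matrix $A\in\F_k^{n\times n}$.
\If{$k=1$}
\State Return the decomposition of Lemma \ref{lem:const}.
\EndIf
\State Let $h=\lceil k/2\rceil$ and $(W',D)=\mathrm{Eig}(A\bmod\eps^h,h)$.
\State Compute $W=\N(W')$ over $\F_k$ and $B=W^*AW$.
\State Compute $Q$ and $K=\diag(K^{(1)},\dots,K^{(r)})$ from $B$ by Lemma \ref{lem:split}.
\For{$g=1,\dots,r$}
\State $(V^{(g)},\Lambda^{(g)})=\mathrm{Eig}(K^{(g)}\bmod\eps^{k-h},k-h)$.
\EndFor
\State Compute $V=\N(\diag(V^{(1)},\dots,V^{(r)}))$ over $\F_k$.
\State \textbf{Output:} $U=WQV$ and $\Lambda=D+\eps^h\diag(\Lambda^{(1)},\dots,\Lambda^{(r)})$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:all}
In the model of Section \ref{sec:prelim}, Algorithm \ref{alg:all} returns an eigendecomposition of every Hermitian matrix $A\in\F_k^{n\times n}$ in $O(n^{\omega+\eta}k\log^3(2k))$ operations.
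\end{Thm}
\begin{proof}
We use induction on $k$. The case $k=1$ is Lemma \ref{lem:const}. Let $k\ge2$. By Lemma \ref{lem:normal}, $W$ is unitary and $W\equiv W'\pmod{\eps^h}$. Hence $B\equiv D\pmod{\eps^h}$, and Lemma \ref{lem:split} applies. Its blocks are consecutive because $D$ is sorted. The matrix $V$ is unitary and block diagonal, so $V^*DV=D$. Also, $V^*KV\equiv\diag(\Lambda^{(1)},\dots,\Lambda^{(r)})\pmod{\eps^{k-h}}$. Thus $U^*AU=\Lambda$ over $\F_k$, and $\Lambda$ is sorted.

Let $C(n,k)$ be the largest cost, and let $n_g$ be the sizes of the blocks for a worst input. Then
$$C(n,k)\le C(n,h)+\sum_{g=1}^rC(n_g,k-h)+O\big(n^\theta k\log^2(2k)\big).$$
Let $p=\lceil\log_2k\rceil$. We have $\sum_gn_g^\theta\le n^\theta$, and both $h$ and $k-h$ are at most $2^{p-1}$. For a large enough constant $c$, induction gives
$$C(n,k)\le cn^\theta k\,p^3+cn^\theta k\,p^2\le cn^\theta k\,(1+p)^3.$$
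This completes the proof.
\end{proof}

\textbf{Remark.} If $A$ is the Taylor polynomial of an analytic Hermitian family, then by uniqueness $\Lambda$ consists of the Taylor polynomials of its eigenvalue branches. The matrix $U$ diagonalizes $A$ exactly. It need not be the Taylor polynomial of the analytic eigenvectors, which may depend on later coefficients of the family.

\subsection{The singular value decomposition}

\begin{Cor}
Let $A\in\F_k^{m\times n}$ with $m\le n$. In $O(n^{\omega+\eta}k\log^3(2k))$ operations, we can compute unitary matrices $U$ and $V$ such that $U^*AV$ is diagonal with nonnegative entries in $\D_k$.
\end{Cor}
\begin{proof}
Regard $A$ as a matrix over $\F_{3k}$, and let $V$ diagonalize $A^*A$ there. The columns $w_i$ of $AV$ are orthogonal modulo $\eps^{3k}$. List first those that are nonzero modulo $\eps^k$, and write them as $w_i=\eps^{v_i}y_i$, where $v_i<k$ and $y_i$ has a nonzero standard part. These $y_i$ are orthogonal modulo $\eps^k$. Over $\F_k$, we thus have $w_i=u_i\sigma_i$ with orthonormal vectors $u_i=y_i(y_i^*y_i)^{-1/2}$ and $\sigma_i=\eps^{v_i}(y_i^*y_i)^{1/2}$. Complete the $u_i$ to a unitary matrix $U$.
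\end{proof}

\section{Computing the Largest Eigenvalue}\label{sec:largest}

Let the largest eigenvalue $\xi$ of $A_0$ have multiplicity $l$. After a real shift, $\lambda_1,\dots,\lambda_l$ are the dominant eigenvalues in the sense of \cite{CQ24}, and strict dominance means that they are all equal. We can find them without transforming the whole matrix.

\begin{Thm}\label{thm:largest}
Let $A\in\F_k^{n\times n}$ be Hermitian, and let the largest eigenvalue of $A_0$ have multiplicity $l$. Then $\lambda_1,\dots,\lambda_l$ and corresponding orthonormal eigenvectors can be computed deterministically in
$$O\big(n^{\omega+\eta}+n^\eta\mu(n,l)\,k\log^3(2k)\big)$$
operations.
\end{Thm}
\begin{proof}
Diagonalize $A_0$ by Lemma \ref{lem:const}. This gives $\xi$, a matrix $V\in\F^{n\times l}$ whose columns are an orthonormal basis of its eigenspace, and the Moore--Penrose inverse $R$ of $\xi I-A_0$. Write $A=A_0+\eps E$ and solve
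\begin{equation}\label{equ:thin}
X=V+\eps R(EX-XH),\qquad H=V^*(EX).
\end{equation}
Since $V^*R=0$, we have $V^*X=I$ and $V^*(EX-XH)=0$. As $(\xi I-A_0)R=I-VV^*$, it follows that $(\xi I-A_0)X=\eps(EX-XH)$. In other words,
$$AX=X(\xi I+\eps H).$$
Let $Q=\N(X)$ and $K=Q^*(AQ)$. Then $AQ=QK$. A unitary completion of $Q$, which we do not compute, transforms $A$ into $\diag(K,K')$. Here $K_0=\xi I$, and all eigenvalues of $K_0'$ are less than $\xi$. Hence $K$ has the eigenvalues $\lambda_1,\dots,\lambda_l$, and $Q$ maps its eigenvectors to those of $A$.

In every product in \eqref{equ:thin}, the right factor has $l$ columns. So Lemma \ref{lem:online} applies with $\beta=n^\eta\mu(n,l)$. Algorithm \ref{alg:all} diagonalizes $K$ within the stated bound, since $l^\theta\le n^\eta\mu(n,l)$.
\end{proof}

\textbf{Remark.} Suppose we are promised that $\lambda_1=\dots=\lambda_l$. Then $K=\lambda_1I$, and the similar matrix $\xi I+\eps H$ also equals $\lambda_1I$. The first columns $x$ of $X$ and $v$ of $V$ then satisfy
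$$x=v+\eps R\big(Ex-x(v^*Ex)\big),\qquad \lambda_1=\xi+\eps v^*Ex.$$
Thus a strict dominant eigenpair costs $O(n^{\omega+\eta}+n^2k\log^2(2k))$ operations for every $l$. The next section shows that, without this promise, a deterministic algorithm cannot avoid the term $\mu(n,l)k$.

\section{Lower Bounds}\label{sec:lower}

In this section, we take $\F=\R$. Real symmetric matrices are special inputs for the other two cases, so the bounds apply to algorithms for those cases as well.

\subsection{Cubic Taylor terms of a computation}

We say that a real cubic form has {\bf length} at most $r$ if it is a sum of $r$ products of three linear forms. A linear substitution does not increase the length.

We use Sch\"onhage's asymptotic sum inequality \cite{Sc81} in its rectangular form \cite{LR83}: the direct sum of $m$ tensors, each describing the product of an $n$-by-$n$ matrix and an $n$-by-$l$ matrix, has border rank at least $m\,\mu(n,l)$ over $\mathbb C$. Recall that a limit of tensors of rank at most $r$ has border rank at most $r$; see \cite[Chapters 15 and 20]{BCS97}. From now on, let $n\ge9$, $1\le l\le n$, and
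$$s=\lceil n/4\rceil,\qquad l'=\lceil l/4\rceil,\qquad m=\lceil k/3\rceil.$$
Then $2s+l'\le3s\le n$ and $3(m-1)\le k-1$.

\begin{Lem}\label{lem:mm}
Let $X_a$, $Y_a$ and $Z_a$ be matrices of independent variables, of sizes $l'\times s$, $s\times s$ and $s\times l'$. If $\sum_{a=0}^{m-1}\tr(X_aY_aZ_a)$ is a limit of cubic forms of length at most $r$, then $r\ge k\mu(n,l)/1152$.
\end{Lem}
\begin{proof}
Keep only the monomials that are linear in each of the three groups of variables. A product of three linear forms becomes a tensor of rank at most $6$. So the given tensor has border rank at most $6r$. The product of an $n$-by-$n$ and an $n$-by-$l$ matrix splits into at most $64$ products of the smaller format. Hence $384r\ge m\,\mu(n,l)\ge k\mu(n,l)/3$.
\end{proof}

\begin{Lem}\label{lem:crit}
Let $\Phi(u,z)$ and $z(u)$ be analytic, and suppose that $z(u)$ is a critical point of $\Phi(u,\cdot)$ for all $u$ near $\bar u$. Then the cubic Taylor term of $\Phi(u,z(u))$ at $\bar u$ is obtained from that of $\Phi$ at $(\bar u,z(\bar u))$ by a linear substitution.
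\end{Lem}
\begin{proof}
Let $z^{(1)}(u)$ be the Taylor polynomial of $z(u)$ of degree one. Since $z(u)$ is critical,
$$\Phi(u,z^{(1)}(u))-\Phi(u,z(u))=O\big(\|z^{(1)}(u)-z(u)\|^2\big)=O(\|u-\bar u\|^4).$$
The map $u\mapsto(u,z^{(1)}(u))$ is affine, and the lemma follows.
\end{proof}

Fix the path that an algorithm follows on an input $\bar x$, and delete its tests. The remaining program can be run on all inputs near $\bar x$, because nonzero divisors stay nonzero and distinct real roots stay distinct and real. Its values are analytic semialgebraic functions near $\bar x$.

\begin{Lem}\label{lem:prog}
Let $f$ be computed near $\bar x$ by a program without tests. Suppose that the program uses $r_1$ multiplications and divisions, root steps of total degree $r_2$, and any number of affine operations. Then at every point near $\bar x$, the cubic Taylor term of $f$ has length at most $r_1+2r_2$.
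\end{Lem}
\begin{proof}
Introduce a variable $y_i$ for each computed value, together with its defining equation $e_i(x,y)=0$. The function $e_i$ is affine for an affine operation. It is $bc-y_i$ for a product $bc$, it is $y_ic-b$ for a quotient $b/c$, and it is $p(y_i)$ for a root of $p$. Here $b$, $c$ and the coefficients of $p$ are inputs or earlier variables. At the computed values $y(x)$, the Jacobian $\partial e/\partial y$ is triangular and invertible. Hence
$$y_{\rm out}+\sum_i\rho_i\,e_i(x,y)$$
has an analytic critical point $(y(x),\rho(x))$ with respect to $(y,\rho)$, and its critical value is $f(x)$. By Lemma \ref{lem:crit}, it suffices to bound the length of the cubic term of each $\rho_ie_i$.

This term is zero for an affine operation, and it has length one for a product or a quotient. For a root, denote increments by $\Delta$. Since $e_i$ is affine in the coefficients of $p$, its quadratic and cubic terms have the forms $\Delta y_i\,\ell_1$ and $(\Delta y_i)^2\ell_2$, with linear forms $\ell_1$ and $\ell_2$. So the cubic term of $\rho_ie_i$ is $\Delta\rho_i\,\Delta y_i\,\ell_1+\rho_i(\Delta y_i)^2\ell_2$, which has length at most two.
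\end{proof}

We need two standard facts from semialgebraic geometry \cite{BCR98}. A semialgebraic function is analytic outside a closed null set. In a semialgebraic family of functions of one variable, each member is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.

\begin{Lem}\label{lem:tame}
Let $f_1,f_2,\dots$ be members of one semialgebraic family of functions on a cube $\Omega$. If $f_\nu\to0$ in measure, then every partial derivative of $f_\nu$ of a fixed order tends to zero in measure.
\end{Lem}
\begin{proof}
Let $t,\gamma>0$. On a monotone piece of a line parallel to the $i$-th axis, the integral of $|\partial_if_\nu|$ over $\{|f_\nu|\le t\}$ is at most $2t$. By Fubini's theorem and Markov's inequality,
$$\operatorname{vol}\{|\partial_if_\nu|>\gamma\}\le\operatorname{vol}\{|f_\nu|>t\}+Ct/\gamma,$$
where $C$ depends only on the family and on $\Omega$. Let $\nu\to\infty$ and then $t\to0$. The functions $\partial_if_\nu$, set to zero where they are undefined, again belong to one semialgebraic family. So the argument can be repeated.
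\end{proof}

\subsection{All eigenvalues}

\begin{Thm}\label{thm:lowall}
Let $n\ge9$. Suppose that a deterministic algorithm of cost $t$ returns all eigenvalues for a set of symmetric matrices in $\D_k^{n\times n}$ of positive Lebesgue measure. Then
$$t\ge \frac{n^\omega k}{2304}-3nk.$$
The same bound holds for a randomized algorithm that succeeds on each input with probability at least $1/2$.
\end{Thm}
\begin{proof}
The inputs that follow a given path and receive the correct answer form a semialgebraic set. One of these sets has an interior point. Extend its path to compute $\tr A^3=\sum_i\lambda_i^3$. By evaluation and interpolation at $3k$ points, this takes at most $6nk$ multiplications, besides affine operations. Regard $\tr A^3$ as a polynomial of degree less than $k$, and let $f(A)$ be the sum of its values at $0,1,\dots,m-1$. Then $f$ is a cubic form, so it equals its cubic Taylor term at any point. By Lemma \ref{lem:prog}, its length is at most $2t+6nk$.

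Now restrict $A$ to matrices
$$\begin{bmatrix}0&X&Z^\top\\ X^\top&0&Y\\ Z&Y^\top&0\end{bmatrix}$$
bordered by zeros, where $X$, $Y$ and $Z$ are $s$-by-$s$ polynomial matrices of degree less than $m$. No truncation occurs in $A^3$, and $f=6\sum_{a=0}^{m-1}\tr(X(a)Y(a)Z(a))$. The values $X(a)$, $Y(a)$ and $Z(a)$ are independent coordinates. Lemma \ref{lem:mm} with $l=n$ gives the bound.

A randomized algorithm has finitely many outcomes of its coins. For one of them, it is correct on a set of positive measure.
\end{proof}

\subsection{The largest eigenvalue}

A single eigenvalue does not determine $\tr A^3$, and on a generic input it is cheap by Theorem \ref{thm:largest}. The next proof therefore uses the tests by which an algorithm recognizes a multiple eigenvalue.

\begin{Thm}\label{thm:lowlargest}
Let $n\ge9$ and $1\le l\le n$. Suppose that a deterministic algorithm of cost $t$ returns $\lambda_1(A)$ for every symmetric $A\in\D_k^{n\times n}$ such that the largest eigenvalue of $A_0$ has multiplicity at most $l$. Then
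$$t\ge\frac{\mu(n,l)\,k}{2304}-\frac k2.$$
\end{Thm}
\begin{proof}
We divide the proof into four steps.

\emph{Step 1: a function built from the tests.} Consider the inputs $A=-M$ with
$$M=\begin{bmatrix}P&W\\ W^\top&Z\end{bmatrix},$$
where $Z\in\D_k^{l'\times l'}$ and $P_0$ is positive definite. Denote
$$u=(P,W),\qquad \varphi(u)=W^\top P^{-1}W,\qquad S=Z-\varphi(u).$$
Since $M$ is congruent to $\diag(P,S)$, it is positive semidefinite if and only if $S$ is. Suppose that $S=0$. Then $M$ also annihilates a vector with a nonzero standard part, and so $\lambda_1(A)=0$. The largest eigenvalue of $A_0$ has multiplicity $l'\le l$. Hence the algorithm is correct on $A$ and on all nearby inputs.

The paths divide the parameters $u$ of the inputs $(u,\varphi(u))$ into finitely many semialgebraic sets. Let $\bar u$ be an interior point of one of them, and fix its path. Let $G(u,Z)$ be the sum of the squares of the $k$ output coefficients and of all tested values that vanish at $(\bar u,\varphi(\bar u))$. The other tested values keep their signs near this point. So we can choose a closed cube $\Omega$ around $\bar u$ and $r>0$ such that $G$ is analytic and semialgebraic near the compact set
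$$\K=\{(u,Z):\ u\in\Omega,\ \|S\|\le r\},$$
and on $\K$,
\begin{equation}\label{equ:G}
S=0\ \Longrightarrow\ G=0\ \Longrightarrow\ S\text{ is positive semidefinite}.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm of all real coordinates. The second implication holds because an input with $G=0$ follows the fixed path and has $\lambda_1(A)=0$. Each test and each output adds at most one squaring to the program. By Lemma \ref{lem:prog}, the cubic Taylor term of $G$ at any point of $\K$ has length at most $2t+k$.

\emph{Step 2: a penalty function.} Let $0<\delta<\min(1,r/3)$. Denote $\tau_{-1}=G$ and $\tau_j=\tr S_j$ for $0\le j<k$. We claim that there are weights $w_{-1},w_0,\dots,w_{k-1}\ge1$ such that
\begin{equation}\label{equ:weights}
w_j\ge(w_{j+1}/\delta)^3\quad(-1\le j<k-1),\qquad\text{and}\qquad \sum_{j=-1}^{k-1}w_j\tau_j>\|S\|-\delta\ \text{ on }\K.
\end{equation}
Let $\K_{-1}=\K$, and let $\K_{j+1}$ be the subset of $\K_j$ on which $\tau_j=0$. By \eqref{equ:G}, on $\K_0$ we have $\tr S\ge0$ in the order of $\D_k$, with equality only if $S=0$. Thus $\tau_j\ge0$ on $\K_j$, and $f_k=\delta-\|S\|$ is positive on $\K_k$.

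Suppose that a continuous function $f_{j+1}$ is positive on $\K_{j+1}$. Then $\tau_j$ is bounded away from zero on the compact subset of $\K_j$ where $f_{j+1}\le0$. Hence $f_j=f_{j+1}+w_j\tau_j$ is positive on $\K_j$ for all large $w_j$. Descending from $j=k-1$ to $j=-1$ proves the claim.

\emph{Step 3: minimizing the penalty.} Let $\ell$ be a real linear form with $|\ell(Z)|\le\delta$ on $\K$. Let $\varphi_j$ be the coefficient of $\eps^j$ in $\varphi$, and define
$$\Phi(u,Z)=w_{-1}G(u,Z)+\sum_{j=0}^{k-1}w_j\tr Z_j+\ell(Z),\qquad \psi(u)=\sum_{j=0}^{k-1}w_j\tr\varphi_j(u).$$
By \eqref{equ:weights}, we have $\Phi-\psi>\|S\|-2\delta$ on $\K$, while $\Phi-\psi\le\delta$ where $S=0$. Therefore
$$F(u)=\min\{\Phi(u,Z):\ (u,Z)\in\K\}$$
satisfies $|F-\psi|\le2\delta$ on $\Omega$. Every minimizer has $\|S\|<3\delta<r$, so it is a critical point of $\Phi(u,\cdot)$.

Apply Sard's theorem to the map $(u,Z)\mapsto(u,\nabla_Z(\Phi-\ell))$. By Fubini's theorem, we can choose $\ell$ so that, for almost every $u$, all these critical points are nondegenerate. For such a $u$, there are finitely many minimizers, and each continues to an analytic branch of critical points. By compactness, $F$ is locally the minimum of the corresponding critical values. Moreover, $F$ is semialgebraic, so it is analytic near almost every $u$. Near such a point, it coincides with one of these critical values, by the identity theorem. Since $\Phi-w_{-1}G$ is linear, Lemma \ref{lem:crit} shows that the cubic Taylor term of $F$ has length at most $2t+k$ at almost every $u\in\Omega$.

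Now let $\delta\to0$ along a sequence. The functions $F-\psi$ belong to one semialgebraic family, whose parameters are the weights and $\ell$, and they tend to zero uniformly. By Lemma \ref{lem:tame}, their third derivatives tend to zero in measure. We can thus choose points $u^\delta\in\Omega$ at which
\begin{equation}\label{equ:approx}
\text{the cubic Taylor term of $\psi$ is within $o(1)$ of a form of length at most $2t+k$.}
\end{equation}

\emph{Step 4: extracting independent matrix products.} Write $u^\delta=(P,W)$ and $X=P^{-1}W$. Parametrize the increments of $P$ and $W$ as $H$ and $HX+PY$, where $H$ is symmetric and $Y$ has $l'$ columns. This linear substitution is bounded uniformly in $\delta$, because $\Omega$ is compact. The new value of $W$ is $(P+H)X+PY$, so the new value of $\varphi$ is
$$X^\top(P+H)X+X^\top PY+Y^\top PX+Y^\top P(P+H)^{-1}PY.$$
Its cubic term in $(H,Y)$ is $-Y^\top HY$. Next substitute
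$$H=\sum_{a=0}^{m-1}w_{3a}^{-1/3}H^{(a)}\eps^a,\qquad Y=\sum_{a=0}^{m-1}w_{3a}^{-1/3}Y^{(a)}\eps^a,$$
with real matrices $H^{(a)}$ and $Y^{(a)}$. This substitution has norm at most one, so the error in \eqref{equ:approx} still tends to zero. The cubic term of $-\psi$ becomes
$$\sum_{a,b,c=0}^{m-1}\frac{w_{a+b+c}}{(w_{3a}w_{3b}w_{3c})^{1/3}}\ \tr\big((Y^{(a)})^\top H^{(b)}Y^{(c)}\big).$$
The coefficient equals one when $a=b=c$. Otherwise, let $e=\min(a,b,c)$. Then $a+b+c\ge3e+1$, and \eqref{equ:weights} gives $w_{a+b+c}\le w_{3e+1}\le\delta w_{3e}^{1/3}$. So the coefficient is at most $\delta$. Letting $\delta\to0$, we see that
$$\sum_{a=0}^{m-1}\tr\big((Y^{(a)})^\top H^{(a)}Y^{(a)}\big)$$
is a limit of forms of length at most $2t+k$.

Finally, the matrices $H^{(a)}$ have size $n-l'\ge2s$. Restrict them and the $Y^{(a)}$, after bordering by zeros, to
$$H^{(a)}=\frac12\begin{bmatrix}0&B_a\\ B_a^\top&0\end{bmatrix},\qquad Y^{(a)}=\begin{bmatrix}C_a^\top\\ D_a\end{bmatrix},$$
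where $B_a$ is $s$-by-$s$. The form becomes $\sum_a\tr(C_aB_aD_a)$. Lemma \ref{lem:mm} gives $2t+k\ge k\mu(n,l)/1152$. This completes the proof.
\end{proof}

\section{Final Remarks}\label{sec:final}

We have shown that, in exact real arithmetic with root extraction, the Hermitian eigenvalue problem over $\F[\eps]/(\eps^k)$ has complexity $n^\omega k$, up to a factor $n^\eta\log^3(2k)$. Multiple eigenvalues thus add essentially nothing to the cost of the full decomposition. For the largest eigenvalue, the deterministic cost per order is governed by the multiplicity $l$ of its standard part, through the rectangular product cost $\mu(n,l)$. This cost is nearly quadratic in $n$ for $l\le n^{0.32}$, and it reaches $n^\omega$ for $l=n$. If $\omega>2$ and $k\ge n^{\omega-2}$, strict dominance therefore makes the problem polynomially easier for deterministic algorithms.

We leave three questions open.
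\begin{enumerate}
\item Theorem \ref{thm:lowlargest} concerns deterministic algorithms only. Can a randomized algorithm find the largest eigenvalue in about $n^\omega+n^2k$ operations for every multiplicity?
\item Is the term $n^{\omega+\eta}$ in Theorem \ref{thm:largest} needed when both $k$ and $l$ are small?
\item We make no claim about rounding errors. What is the bit complexity of approximating all multidual eigenvalues of a matrix with rational coefficients?
\end{enumerate}

\end{document}
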